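\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{assum}[thm]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\tE}{\tilde{\mathbb E}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\bx}{\mathbf x}
\newcommand{\bp}{\mathbf p}
\newcommand{\pa}{\partial}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ad}{ad}

\begin{document}

\title[Displacement monotone master equations]{A Short Proof of Global Well-posedness for Displacement Monotone Master Equations}
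\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of a theorem of Gangbo, M\'esz\'aros, Mou and Zhang on the mean field game master equation with non-degenerate idiosyncratic noise, constant common noise and a non-separable Hamiltonian $H$. The data are displacement monotone and smooth, their derivatives are bounded (locally in the momentum), and $\pa_xH$ grows at most linearly in the momentum. The conclusion is that on any time interval there is a unique classical solution with bounded first derivatives in space and measure, and that the associated forward-backward systems are well-posed. We obtain the solution as a limit of finite dimensional semilinear parabolic systems. Monotonicity bounds their Jacobians in operator norm, two commutators turn this into an entrywise bound, and the remaining estimates are linear. No short time theory for the master equation is used.
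\end{abstract}

\maketitle

\section{Introduction}

Fix a horizon $T>0$ and an intensity $\beta\ge0$ of the common noise, and put $\hat\beta^2=1+\beta^2$. Let $\cP_2$ be the space of probability measures on $\R^d$ with finite second moment. A Hamiltonian $H:\R^d\times\cP_2\times\R^d\to\R$ and a terminal cost $G:\R^d\times\cP_2\to\R$ determine the master equation for $V=V(t,x,\mu)$:
\begin{equation}\label{master}
\begin{gathered}
-\pa_tV-\cS V+H(x,\mu,\pa_xV)+\int\pa_\mu V(t,x,\mu,y)\cdot\pa_pH\big(y,\mu,\pa_xV(t,y,\mu)\big)\,\mu(dy)=0,\\
V(T,x,\mu)=G(x,\mu).
\end{gathered}
\end{equation}
The two noises enter through the operator
\begin{align*}
\cS V={}&\frac{\hat\beta^2}2\tr\pa_{xx}V+\int\tr\Big[\frac{\hat\beta^2}2\pa_{y\mu}V+\beta^2\pa_{x\mu}V\Big](t,x,\mu,y)\,\mu(dy)\\
&+\frac{\beta^2}2\iint\tr\pa_{\mu\mu}V(t,x,\mu,y,y')\,\mu(dy)\mu(dy').
\end{align*}

The equation originates in the lectures of Lions on mean field games; see \cite{Car,CD} for the background. Global classical solutions were first constructed for separable Hamiltonians under the Lasry--Lions monotonicity condition \cite{CDLL,CD,CCD}. A different condition, displacement monotonicity, appears under another name in the work of Ahuja \cite{Ahuja}. Gangbo, M\'esz\'aros, Mou and Zhang extended it to non-separable Hamiltonians and proved the following \cite[Theorem 6.3]{GMMZ}. For displacement monotone data that satisfy suitable smoothness and growth conditions, \eqref{master} has a unique classical solution with bounded $\pa_xV$, $\pa_{xx}V$, $\pa_\mu V$ and $\pa_{x\mu}V$. Moreover, six associated forward-backward systems are well-posed and represent $\pa_\mu V$. Our purpose is a short proof of this whole statement. It is Theorem \ref{thm:main} below, and its hypotheses, Assumptions \ref{as:reg} and \ref{as:mon}, are implied by those of \cite{GMMZ}.

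Two routes to such results are known. The proof in \cite{GMMZ} starts from a short time theory with additional regularity, based on \cite{CD,MZ}. It propagates monotonicity by differentiating \eqref{master}, deduces a $W_2$--Lipschitz bound, improves it to a $W_1$--Lipschitz bound through a representation of $\pa_\mu V$, and glues local solutions together. Bansil, M\'esz\'aros and Mou \cite{BMM}, following \cite{MM}, simplified the propagation step and removed the idiosyncratic noise, within the same scheme. The second route is to estimate the derivatives of an $N$-particle problem, with the right decay in $N$, and to conclude by compactness. Gangbo and M\'esz\'aros \cite{GM} used particle approximations for deterministic potential games, and estimates for the $N$-player Nash system were developed in \cite{CR,CJR}. The work closest to ours is that of Jackson and M\'esz\'aros \cite{JM}. They treat the more general games of controls, for $C^5$ data and uniformly convex Lagrangians, through a long chain of $L^\infty$ and $L^2$ estimates on the Nash system.

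We take the second route, but we never solve the Nash system. The only nonlinear equation in our construction is a system of Pontryagin type for vector fields $v^i(t,x_1,\dots,x_N)$, $1\le i\le N$, which stand for $\pa_xV(t,x_i,\frac1N\sum_j\delta_{x_j})$. All its components are transported by the same scalar operator, so the maximum principle applies in any norm. There are four steps.
\begin{enumerate}
\item Monotonicity bounds the Jacobian $K=(\pa_jv^i)$ in operator norm.
\item Commuting the Riccati equation for $K$ with two coordinate projections gives $\pa_jv^i=O(1/N)$ for $j\ne i$.
\item One weighted linear estimate controls the higher derivatives of $v^i$, and also those of the costs $u^i$, which we define by a linear equation.
\item The $u^i$ solve the Nash system up to $O(1/N)$, and the Arzel\`a--Ascoli argument produces $V$.
\end{enumerate}
Existence thus needs no local theory, no linearized mean field game and no continuation in time. Uniqueness also follows from a finite dimensional maximum principle. It\^o's formula on $\cP_2$ is used only for the assertions on forward-backward systems.

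Several ingredients are borrowed. Step (1) is the monotonicity computation of Hu and Peng \cite{HP}. It was applied to $N$-player Pontryagin systems in \cite{JT} and \cite[Proposition 3.1]{CJR}, and \cite{CJR} also regards the Nash system as a perturbation of the Pontryagin system. The square in Lemma \ref{lem:mon} is completed as in \cite{GMMZ} and \cite[Lemma 2.7]{MM}. Compactness of symmetric functions is due to Lions (see \cite{Car}), and it is applied to derivatives in \cite{JM}. Commutators are a familiar tool for the off-diagonal decay of matrices \cite{Jaffard}. The energy estimate in the uniqueness proof is modelled on the convergence proof of \cite{CDLL}, and the forward-backward systems are decoupled as in \cite{MPY}. Our contribution is to build the entire construction on the Pontryagin system, by means of steps (2) and (3).

Section \ref{sec:prelim} fixes notation and contains the compactness lemma. Section \ref{sec:data} states the assumptions and transfers them to finitely many particles. The particle system is solved in Section \ref{sec:system} and estimated in Section \ref{sec:estimates}. The theorem is proved in Section \ref{sec:global}.

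\section{Preliminaries}\label{sec:prelim}

\subsection{Calculus on the Wasserstein space}
We write $W_1,W_2$ for the Wasserstein distances and $\cL_\xi$ for the law of $\xi$. The derivative in the measure is characterized by
\[
F(\cL_{\xi+\eta})=F(\cL_\xi)+\E[\pa_\mu F(\cL_\xi,\xi)\cdot\eta]+o(\|\eta\|_{L^2}).
\]
We always use a version of $\pa_\mu F(\mu,y)$ that is jointly continuous. There is at most one, since measures of full support are dense. A function $F(z,\mu)$, with $z$ a Euclidean variable, is of class $\cC^2$ if $F$, $\pa_zF$, $\pa_{zz}F$, $\pa_\mu F$, $\pa_{z\mu}F$, $\pa_{y\mu}F$ and $\pa_{\mu\mu}F$ exist and are jointly continuous. For $V\in\cC^{1,2,2}$ we require these functions and $\pa_tV$ to be jointly continuous in all variables, including $t\in[0,T]$. A \emph{classical solution} is a function in $\cC^{1,2,2}$ that satisfies \eqref{master} pointwise. In a matrix such as $\pa_{p\mu}H$, the first variable labels the rows.

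For $\bx=(x_1,\dots,x_n)\in(\R^d)^n$ let $m_\bx=\frac1n\sum_j\delta_{x_j}$ and $\pa_j=\pa_{x_j}$. The definition of $\pa_\mu$ gives
\begin{equation}\label{chain}
\pa_j\big[F(z,m_\bx)\big]=\tfrac1n\,\pa_\mu F(z,m_\bx,x_j).
\end{equation}
For a list of labels $J=(j_1,\dots,j_k)$ we put $|J|=k$ and let $\#J$ be the number of distinct labels. The symbol $\pa_J$ stands for any component of $\pa_{j_1}\cdots\pa_{j_k}$.

\subsection{Limits of symmetric functions}
Consider smooth functions $f_n(z,\bx)$ that are symmetric in $x_1,\dots,x_n$, where $n$ runs through an infinite set of integers. We say that $(f_n)$ has \emph{order $k$} if, for some $C$ independent of $n$,
\[
|f_n(0,0)|\le C,\qquad |\pa_z^\kappa\pa_Jf_n|\le Cn^{-\#J}\quad\text{for }1\le|\kappa|+|J|\le k.
\]
We write $f_n\to f$ if $f_n(z_n,\bx^n)\to f(z,\mu)$ whenever $z_n\to z$, $\mu\in\cP_2$ and $W_1(m_{\bx^n},\mu)\to0$. In view of \eqref{chain}, put
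\[
f_n'\big((z,y),x_2,\dots,x_n\big)=n\,\pa_1f_n(z,y,x_2,\dots,x_n),
\]
a symmetric function of $n-1$ points with Euclidean variable $(z,y)$. If $(f_n)$ has order $k\ge2$, then $(\pa_zf_n)$ and $(f'_n)$ are uniformly bounded and have order $k-1$.

\begin{lem}\label{lem:compact}
(i) A sequence of order $1$ has a convergent subsequence. The limit is Lipschitz for $|\cdot|+W_1$, with a constant controlled by $C$.

(ii) Let $(g_n)$ be uniformly bounded and of order $1$, with Euclidean variable $(z,y)$, and let $g_n\to g$. Let $\bx=\bx^n\in(\R^d)^{n+1}$ satisfy $W_1(m_\bx,\mu)\to0$, and let $\bx_{-j}$ be $\bx$ with $x_j$ deleted. Then the average over $j$ of
\[
|g_n((z,x_j),\bx_{-j})-g((z,x_j),\mu)|^2
\]
tends to $0$. The same holds with two deleted points and the average over pairs $j\ne l$.

(iii) If $(f_n)$ has order $2$ and $f_n\to f$, then $f$ is differentiable, $\pa_zf_n\to\pa_zf$ and $f'_n\to\pa_\mu f$.
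\end{lem}

\begin{proof}
(i) The distance $W_1(m_\bx,m_{\bx'})$ is the minimum of $\frac1n\sum_j|x_j-x'_{\sigma(j)}|$ over permutations $\sigma$. Hence $f_n$ is a Lipschitz function of $(z,m_\bx)$, uniformly in $n$. Extend each component to all $(z,\mu)$ with the same Lipschitz constant. Along a subsequence the extensions converge on a countable dense set. The uniform Lipschitz bound then gives convergence in the required sense.

(ii) Deleting one or two points that stay in a fixed ball does not change the limit of $m_\bx$. So for each $r$ the terms with $|x_j|\le r$ tend to $0$ uniformly. The other terms are bounded, and their proportion is $O(1/r)$ uniformly in $n$. Pairs are treated in the same way.

(iii) By (i), every subsequence has a further subsequence along which $\pa_zf_n\to g$ and $f'_n\to g'$, with $g,g'$ bounded and Lipschitz. The bounds on the second derivatives give
\[
\Big|f_n(z+h,\bx+\eta)-f_n(z,\bx)-\pa_zf_n\cdot h-\frac1n\sum_jf'_n((z,x_j),\bx_{-j})\cdot\eta_j\Big|\le C|h|^2+\frac Cn\sum_j|\eta_j|^2 .
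\]
Let the empirical measure of the pairs $(x_j,\eta_j)$ converge in $W_2$ to the law of a given pair $(\xi,\eta)$. By (ii),
\[
\big|f(z+h,\cL_{\xi+\eta})-f(z,\cL_\xi)-g(z,\cL_\xi)\cdot h-\E[g'((z,\xi),\cL_\xi)\cdot\eta]\big|\le C\big(|h|^2+\E|\eta|^2\big).
\]
Thus $g=\pa_zf$ and $g'=\pa_\mu f$. These limits do not depend on the subsequence, so the whole sequences converge.
\end{proof}

\subsection{The forward-backward systems}
We use the probability space $\Omega_0\times\Omega_1$ of \cite{GMMZ}. The first factor carries a $d$-dimensional Brownian motion $B^0$ with filtration $(\cF^0_t)$. The second carries another one, $B$, and an independent atomless initial $\sigma$-field. The product filtration is $(\cF_t)$. For a random variable $X$ we put $\tilde X=X(\omega^0,\tilde\omega^1)$, and $\tE$ integrates over $\tilde\omega^1$ \emph{only}. Processes are progressively measurable on an interval $[t_0,T]$, and $\mathbb H^2=L^2(dt\times d\mathbb P)$.

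We say that $X$ \emph{has drift} $\alpha$ if $X_{t_0}\in L^2$ and $dX=\alpha\,dt+dB+\beta\,dB^0$. For a real process $Y$ with $Y_{t_0}\in L^2$ and for $f,Z\in\mathbb H^2$, we write
\[
Y\sim(f,Z)\qquad\text{if}\qquad dY=f\,dt+Z\cdot dB+Z^0\cdot dB^0\quad\text{for some }Z^0\in\mathbb H^2 .
\]
The process $Z^0$ is determined by $Y$. The relation $\sim$ is linear. By It\^o's isometry it is preserved when each $Y_t$ converges in $L^2$ and $(f,Z)$ converges in $\mathbb H^2$.

\begin{lem}\label{lem:energy}
Let $Y\sim(f,Z)$, $Y_T=0$ and $\E|f_t|^2\le c\,\E|Z_t|^2$ for a.e.\ $t$. Then $Y=0$ and $Z=0$.
\end{lem}

\begin{proof}
It\^o's formula for $Y^2$ gives $\E Y_t^2+\frac12\E\int_t^T|Z_s|^2ds\le2c\int_t^T\E Y_s^2ds$. Apply Gr\"onwall's lemma.
\end{proof}

We quote It\^o's formula on $\cP_2$ from \cite[Theorem 4.17]{CD}. Let $V\in\cC^{1,2,2}$ have bounded first and second derivatives in space and measure. Let $X,X'$ have bounded drifts $\alpha,\alpha'$, and let $\rho_t=\cL_{X'_t|\cF^0_t}$. Then, with all functions evaluated at $(t,X_t,\rho_t)$,
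\begin{equation}\label{ito}
\begin{aligned}
dV={}&\big(\pa_tV+\cS V+\pa_xV\cdot\alpha+\tE[\pa_\mu V(\tilde X')\cdot\tilde\alpha']\big)dt\\
&+\pa_xV\cdot dB+\beta\big(\pa_xV+\tE[\pa_\mu V(\tilde X')]\big)\cdot dB^0 .
\end{aligned}
\end{equation}

We now list the systems (2.24)--(2.26) and (6.3)--(6.5) of \cite{GMMZ}. Fix $t_0\in[0,T]$, $\xi\in L^2(\cF_{t_0})$, points $x,y\in\R^d$ and a coordinate vector $e_k$. Put $\hat L=p\cdot\pa_pH-H$. In each of the first three systems the unknown is a triple $(X,Y,Z)$, the coefficients are evaluated at $(X,\rho,Z)$, and $Y_T=G(X_T,\rho_T)$, where $\rho_t=\cL_{X^\xi_t|\cF^0_t}$:
\begin{align}
&X^\xi_{t_0}=\xi,&&X^\xi\text{ has drift }-\pa_pH,&&Y^\xi\sim(-\hat L,Z^\xi);\label{F1}\\
&X^x_{t_0}=x,&&X^x\text{ has drift }0,&&Y^{x,\xi}\sim(H,Z^{x,\xi});\label{F2}\\
&X^{\xi,y}_{t_0}=y,&&X^{\xi,y}\text{ has drift }-\pa_pH,&&Y^{\xi,y}\sim(-\hat L,Z^{\xi,y}).\label{F3}
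\end{align}
Since $H$ is only locally Lipschitz in $p$, solutions are understood to have bounded $Z$, as in \cite[Proposition 6.1]{GMMZ}. The other three systems are linear. Their unknowns are $(\zeta^1,Y^1,Z^1)$, $(\zeta^2,Y^2,Z^2)$ and $(Y^3,Z^3)$, and they involve the operation
\begin{equation}\label{Lambda}
\Lambda F=\tE\big[\pa_\mu F(\tilde X^{\xi,y})\,\tilde\zeta^1+\pa_\mu F(\tilde X^\xi)\,\tilde\zeta^2\big].
\end{equation}
Here and below, the argument displayed in $\pa_\mu F$ is the additional space variable. With the other arguments taken along \eqref{F3}, \eqref{F1} and \eqref{F2} respectively, the systems are
\begin{align}
&\begin{cases}\dot\zeta^1=-\pa_{px}H\,\zeta^1-\pa_{pp}H\,Z^1,&\zeta^1_{t_0}=e_k,\\
Y^1\sim(-\pa_x\hat L\cdot\zeta^1-\pa_p\hat L\cdot Z^1,\ Z^1),&Y^1_T=\pa_xG\cdot\zeta^1_T;\end{cases}\label{L1}\\
&\begin{cases}\dot\zeta^2=-\pa_{px}H\,\zeta^2-\pa_{pp}H\,Z^2-\Lambda\pa_pH,&\zeta^2_{t_0}=0,\\
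Y^2\sim(-\pa_x\hat L\cdot\zeta^2-\pa_p\hat L\cdot Z^2-\Lambda\hat L,\ Z^2),&Y^2_T=\pa_xG\cdot\zeta^2_T+\Lambda G;\end{cases}\label{L2}\\
&\quad Y^3\sim(\pa_pH\cdot Z^3+\Lambda H,\ Z^3),\qquad Y^3_T=\Lambda G.\label{L3}
\end{align}
The process $Y^3$ is denoted by $\nabla_{\mu_k}Y^{x,\xi,y}$ in \cite{GMMZ}.

\section{The displacement monotonicity of the projected data}\label{sec:data}

Call $F(z,\mu)$ \emph{regular} if $F$, $\pa_zF$ and $\pa_\mu F$ are of class $\cC^2$, the last as a function of $((z,y),\mu)$, and all the derivatives so obtained are bounded. The function $F$ itself may be unbounded. For functions of $(x,\mu,p)$ we take $z=(x,p)$ and ask for bounds only on each set $\{|p|\le r\}$.

\begin{assum}\label{as:reg}
The functions $G$, $G_x:=\pa_xG$, $H$, $H_x:=\pa_xH$ and $H_p:=\pa_pH$ are regular, and $|\pa_xH|\le C_0(1+|p|)$.
\end{assum}

\begin{assum}\label{as:mon}
The matrix $\pa_{pp}H$ is positive definite at every point. For all $\xi,\eta\in L^2(\Omega_1;\R^d)$ and every bounded Lipschitz $\varphi\in C^1(\R^d;\R^d)$,
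\begin{gather}
\E\big[\eta\cdot\big(\pa_{xx}G\,\eta+\tE[\pa_{x\mu}G(\tilde\xi)\tilde\eta]\big)\big]\ge0,\label{monG}\\
\E\Big[\eta\cdot\big(\pa_{xx}H\,\eta+\tE[\pa_{x\mu}H(\tilde\xi)\tilde\eta]\big)+\tfrac14\big|(\pa_{pp}H)^{-1/2}\,\tE[\pa_{p\mu}H(\tilde\xi)\tilde\eta]\big|^2\Big]\le0,\label{monH}
\end{gather}
where the derivatives are evaluated at $x=\xi$, $\mu=\cL_\xi$ and $p=\varphi(\xi)$.
\end{assum}

\begin{rem}
Conditions \eqref{monG} and \eqref{monH} are the displacement monotonicity conditions of \cite[Assumption 3.5]{GMMZ}. Assumption \ref{as:reg} is part of \cite[Assumptions 3.1 and 3.2]{GMMZ}. Those assumptions also ask for further derivatives of $H$ and for a bound on $(\pa_{pp}H)^{-1/2}\pa_{p\mu}H$, which we do not need.
\end{rem}

Both assumptions are in force from now on. Put
\[
R=2e^{C_0T}\max\{2,\|\pa_xG\|_\infty\}.
\]
Constants $C$, and those implied in $O(\cdot)$, depend on $d,T,\beta$ and the data, but never on the number $N$ of particles.

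Let $\theta_0,\dots,\theta_N$ be independent random vectors with a common smooth density supported in the ball of radius $1/N$, and let $\theta=(\theta_1,\dots,\theta_N)$. For $F\in\{G,G_x,H,H_x,H_p\}$, $\bx\in(\R^d)^N$ and $1\le i\le N$, define
\[
F^i(\bx,p)=\E\big[F(x_i+\theta_i,\,m_{\bx+\theta},\,p+\theta_0)\big].
\]
The averaging serves only to make $F^i$ smooth, with all derivatives of positive order bounded for fixed $N$ and bounded $p$. Introduce the weights
\[
w_i(J)=N^{-\#(J\setminus\{i\})},
\]
which contain one factor $1/N$ for each distinct label of $J$ other than $i$. For $|p|\le R$,
\begin{equation}\label{P1}
|\pa_p^\kappa\pa_JF^i|\le Cw_i(J),\qquad1\le|\kappa|+|J|\le3 .
\end{equation}
Indeed, the first differentiation in a variable $x_j$, $j\ne i$, can act only on the measure, and by \eqref{chain} it produces a factor $1/N$. For $|p|\le R$ we also have
\begin{equation}\label{P2}
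\begin{gathered}
F^i(\bx,p)=F(x_i,m_\bx,p)+O(1/N),\qquad\pa_pH^i=H_p^i,\\
\pa_iG^i=G_x^i+O(1/N),\qquad\pa_iH^i=H_x^i+O(1/N).
\end{gathered}
\end{equation}

For $\bp=(p_1,\dots,p_N)$ with all $|p_i|\le R$, define $Nd\times Nd$ matrices by
\[
A_0=D_\bx\big(G^i_x(\bx)\big)_i,\qquad
\begin{pmatrix}A_1&A_2\\A_3&A_4\end{pmatrix}=D_{(\bx,\bp)}\begin{pmatrix}(H_x^i(\bx,p_i))_i\\(H_p^i(\bx,p_i))_i\end{pmatrix}.
\]
By \eqref{P1}, their diagonal $d\times d$ blocks are $O(1)$ and their other blocks are $O(1/N)$. In particular their operator norms $\|A_n\|$ are at most $C$. The matrix $A_4$ is symmetric. For $\eta,\pi\in\R^{Nd}$ let
\[
Q(\eta,\pi)=\pi\cdot(A_3\eta+A_4\pi)-\eta\cdot(A_1\eta+A_2\pi).
\]
Assumption \ref{as:mon} is used only through the next lemma.

\begin{lem}\label{lem:mon}
We have $\eta\cdot A_0\eta\ge0$, $Q(\eta,\pi)\ge0$, and
\begin{equation}\label{coercive}
|A_3\eta+A_4\pi|^2\le C\big(|\eta|^2+Q(\eta,\pi)\big).
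\end{equation}
\end{lem}

\begin{proof}
The first two inequalities are preserved by averaging over the $\theta_j$. It therefore suffices to prove them without averaging, for arbitrary $\bp$. By continuity we may assume that the $x_i$ are distinct. Let $\xi$ be uniformly distributed on these points, use the direction that equals $\eta_i$ on $\{\xi=x_i\}$, and choose $\varphi\in C_c^\infty$ with $\varphi(x_i)=p_i$. Then $\eta\cdot A_0\eta$ is $N$ times the left side of \eqref{monG}. In $Q$ the terms with $\pa_{xp}H$ and $\pa_{px}H$ cancel. Writing $I$ for the left side of \eqref{monH} and evaluating at $(x_i,m_\bx,p_i)$, we get
\[
Q(\eta,\pi)=\sum_i\Big|(\pa_{pp}H)^{1/2}\pi_i+\frac1{2N}(\pa_{pp}H)^{-1/2}\sum_j\pa_{p\mu}H(x_j)\eta_j\Big|^2-NI\ge0 .
\]

For \eqref{coercive}, let $g=\nabla_\pi Q=2A_4\pi+(A_3-A_2^\top)\eta$. Then $0\le Q(\eta,\pi-sg)\le Q(\eta,\pi)-s|g|^2+Cs^2|g|^2$. Taking $s=1/(2C)$ gives $|g|^2\le4CQ(\eta,\pi)$, and \eqref{coercive} follows.
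\end{proof}

\section{The particle system}\label{sec:system}

For bounded vector fields $b^j(t,\bx)$ on $[0,T]\times(\R^d)^N$, let
\[
\cA=\frac12\sum_j\Delta_j+\frac{\beta^2}2\sum_{j,l}\tr\pa_j\pa_l,\qquad\cD=\pa_t+\cA-\sum_jb^j\cdot\pa_j .
\]
When $b$ is continuous and Lipschitz in $\bx$, $\cD$ is the space-time generator of the diffusion
\begin{equation}\label{diffusion}
dX^j_s=-b^j(s,\mathbf X_s)\,ds+dB^j_s+\beta\,dB^0_s,\qquad\mathbf X_t=\bx,
\end{equation}
where $B^0,\dots,B^N$ are independent Brownian motions.

\begin{lem}\label{lem:max}
For such $b$, let $f$ be a bounded $C^{1,2}$ function with values in a finite dimensional normed space. If $\|f(T)\|_\infty\le\e$ and $\|\cD f(t)\|_\infty\le c\,(\e+\|f(t)\|_\infty)$ for all $t$, then $\|f(t)\|_\infty\le2e^{cT}\e$ for all $t$.
\end{lem}

\begin{proof}
Take norms in $f(t,\bx)=\E[f(T,\mathbf X_T)-\int_t^T\cD f(s,\mathbf X_s)\,ds]$ and apply Gr\"onwall's lemma.
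\end{proof}

Our particle system has unknowns $v^i(t,\bx)\in\R^d$ and $u^i(t,\bx)\in\R$. With the choice $b^j=H_p^j(\bx,v^j)$ in $\cD$, it reads
\begin{align}
\cD v^i&=H_x^i(\bx,v^i),&v^i(T)&=G_x^i,\label{v}\\
\cD u^i&=H^i(\bx,v^i)-v^i\cdot b^i,&u^i(T)&=G^i.\label{u}
\end{align}
The system \eqref{v} is closed, and \eqref{u} is then linear.

\begin{lem}\label{lem:exist}
The system \eqref{v}--\eqref{u} has a smooth solution on $[0,T]$ with $|v^i|\le R$. For fixed $N$, all its space derivatives of positive order are bounded. It is equivariant under permutations of the labels.
\end{lem}

\begin{proof}
Constants $c$ in this proof may depend on $N$. Choose $\chi\in C_c^\infty(\R^d;\R^d)$ with $|\chi(p)|\le|p|$, and $\chi(p)=p$ for $|p|\le R$. Replace $v^j$ by $\chi(v^j)$ in the arguments of $H_x^j$ and $H_p^j$. Then \eqref{v} becomes $\pa_tv+\cA v=\Gamma(v)$, where $\Gamma(v)$ is affine in $Dv$, with coefficients that are $C_b^\infty$ functions of $(\bx,v)$. For $k\ge1$ the map $\Gamma:C_b^k\to C_b^{k-1}$ is Lipschitz on bounded sets, and
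\[
\|\Gamma(v)\|_{C^{k-1}}\le c\,(1+\|v\|_{C^k}).
\]
Here $c$ is independent of $v$ if $k=1$, and depends on $v$ only through $\|v\|_{C^{k-1}}$ if $k\ge2$. The Gaussian semigroup $e^{\tau\cA}$ maps $C_b^{k-1}$ to $C_b^k$ with norm at most $c\tau^{-1/2}$ for $\tau\le T$. Duhamel's formula and the contraction principle give a unique maximal solution in $C_b^k$, and
\[
\|v(t)\|_{C^k}\le c+c\int_t^T(s-t)^{-1/2}\|v(s)\|_{C^k}\,ds .
\]
Iterating this inequality once and using Gr\"onwall's lemma excludes blow-up, successively for $k=1,2,\dots$. So $v$ is global and smooth, and it is equivariant by uniqueness.

Since $|\cD v^i|\le C_0(2+|v^i|)$, Lemma \ref{lem:max} gives $|v^i|\le R$, and the truncation is inactive. Finally, \eqref{u} is a Kolmogorov equation whose drift and data have bounded space derivatives of all positive orders. The Feynman--Kac formula defines a solution with the stated properties.
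\end{proof}

\section{The uniform derivative estimates}\label{sec:estimates}

Let $K=D_\bx v$ be the matrix with blocks $K_{ij}=\pa_jv^i$, and evaluate $A_1,\dots,A_4$ at $(\bx,v(t,\bx))$. Differentiating \eqref{v} gives the Riccati equation
\begin{equation}\label{riccati}
\cD K=K(A_3+A_4K)+A_1+A_2K,\qquad K(T)=A_0 .
\end{equation}

\begin{prop}\label{prop:op}
We have $\|K\|\le C$ on $[0,T]\times(\R^d)^N$.
\end{prop}

\begin{proof}
Along the diffusion \eqref{diffusion}, solve $\dot\eta=-(A_3+A_4K)\eta$ from a deterministic vector $\eta_t$, and set $\pi=K\eta$. Both processes are bounded. By \eqref{riccati},
\[
\dot\eta=-(A_3\eta+A_4\pi),\qquad d\pi=(A_1\eta+A_2\pi)\,ds+dM,\qquad\pi_T=A_0\eta_T,
\]
where $M$ is a martingale. It\^o's product rule and Lemma \ref{lem:mon} give
\[
\E\int_t^TQ(\eta_s,\pi_s)\,ds=\eta_t\cdot\pi_t-\E[\eta_T\cdot A_0\eta_T]\le|\eta_t||\pi_t| .
\]
Since $|\dot\eta|^2\le C(|\eta|^2+Q)$ and $Q\ge0$, Gr\"onwall's lemma yields $\sup_s\E|\eta_s|^2\le C(|\eta_t|^2+|\eta_t||\pi_t|)$. Next, $\pi_s$ is a conditional expectation of $A_0\eta_T-\int_s^T(A_1\eta+A_2\pi)\,dr$. Gr\"onwall's lemma, now backward in time, yields $|\pi_t|^2\le C\sup_s\E|\eta_s|^2$. Together these bounds give $|K(t,\bx)\eta_t|=|\pi_t|\le C|\eta_t|$.
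\end{proof}

The next estimate takes the place of the passage from $W_2$ to $W_1$ in \cite{GMMZ}.

\begin{prop}\label{prop:entries}
We have $|\pa_jv^i|\le C/N$ for $i\ne j$.
\end{prop}

\begin{proof}
Let $\Pi_i$ be the orthogonal projection of $(\R^d)^N$ onto its $i$-th factor, and let $\ad_iM=\Pi_iM-M\Pi_i$. The operation $\ad_i$ obeys Leibniz's rule and commutes with $\cD$. For $i\ne j$,
\[
\ad_iM=\Pi_iM(I-\Pi_i)-(I-\Pi_i)M\Pi_i,\qquad\ad_i\ad_jM=-\Pi_iM\Pi_j-\Pi_jM\Pi_i .
\]
Hence $\|\ad_iA_n\|\le CN^{-1/2}$ and $\|\ad_i\ad_jA_n\|\le C/N$ for $0\le n\le4$.

Apply $\ad_i$ to \eqref{riccati}. All factors are bounded in operator norm, so
\[
\|\cD\ad_iK\|\le C\big(N^{-1/2}+\|\ad_iK\|\big).
\]
Lemma \ref{lem:max} gives $\|\ad_iK\|\le CN^{-1/2}$. Now apply $\ad_i\ad_j$ to \eqref{riccati}. Each term in which the two commutators fall on different factors is $O(N^{-1/2}\cdot N^{-1/2})$, so
\[
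\|\cD\ad_i\ad_jK\|\le C\big(N^{-1}+\|\ad_i\ad_jK\|\big).
\]
Lemma \ref{lem:max} gives $\|K_{ij}\|\le\|\ad_i\ad_jK\|\le C/N$.
\end{proof}

\begin{prop}\label{prop:higher}
For $1\le|J|\le3$ we have $|\pa_Jv^i|+|\pa_Ju^i|\le Cw_i(J)$. Moreover, $|\pa_iu^i-v^i|\le C/N$.
\end{prop}

\begin{proof}
If $|J|\le3$ and $J$ is split into complementary sublists $J',J''$, then
\begin{equation}\label{weights}
w_i(J')\,w_i(J'')\le w_i(J),\qquad\sum_{l=1}^Nw_l(J')\,w_i(J'',l)\le5w_i(J).
\end{equation}
The first inequality is clear. For the second, each label of $J\setminus\{i\}$ belongs to $J'\setminus\{l\}$ or to $(J'',l)\setminus\{i\}$, so each summand is at most $w_i(J)$. Apart from at most four values of $l$ we have $l\notin J\cup\{i\}$, and then there is an additional factor $1/N$.

For a family $f=(f^i)$ put $[f]_k(t)=\sup|\pa_Jf^i(t,\bx)|/w_i(J)$, the supremum being over $\bx$, $i$ and $|J|=k$. Let $F^i$ satisfy \eqref{P1}. By the chain rule, $\pa_J[F^i(\bx,v^i)]$ is a sum of boundedly many terms
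\[
(\pa_p^\kappa\pa_{J_0}F^i)\,\pa_{J_1}v^i\cdots\pa_{J_{|\kappa|}}v^i,
\]
where $J_0,\dots,J_{|\kappa|}$ split $J$ and only $J_0$ may be empty. Therefore, for $k\le3$,
\begin{equation}\label{compose}
\big[(F^i(\cdot,v^i))_i\big]_k\le C(1+[v]_k)\qquad\text{provided }[v]_1,\dots,[v]_{k-1}\le C .
\end{equation}
This applies to $b$ and to the right sides of \eqref{v} and \eqref{u}. If $\cD f^i=S^i$, then
\begin{equation}\label{leibniz}
\cD\pa_Jf^i=\pa_JS^i+\sum_{J'\ne\emptyset}\sum_l\pa_{J'}b^l\cdot\pa_l\pa_{J''}f^i .
\end{equation}
By \eqref{weights} it follows that, for $|J|=k$,
\begin{equation}\label{linear}
\frac{|\cD\pa_Jf^i|}{w_i(J)}\le[S]_k+C\sum_{n=1}^k[b]_n[f]_{k+1-n}.
\end{equation}
Propositions \ref{prop:op} and \ref{prop:entries} say that $[v]_1\le C$. Take successively $f=v$ with $k=2,3$, and then $f=u$ with $k=1,2,3$. Each time, \eqref{compose} and the preceding cases bound the right side of \eqref{linear} by $C(1+[f]_k)$, and $[f]_k(T)\le C$ by \eqref{P1}. Apply Lemma \ref{lem:max} to the vector of all $\pa_Jf^i/w_i(J)$ with $|J|=k$, in the maximum norm. This gives $[f]_k\le C$.

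Finally, let $z^i=\pa_iu^i-v^i$. By \eqref{P2}, the $x_i$-gradient of the right side of \eqref{u} is
\[
H_x^i(\bx,v^i)-(\pa_ib^i)^\top v^i+O(1/N).
\]
In \eqref{leibniz} with $f=u$ and $J=(i)$, each term with $l\ne i$ is $O(N^{-2})$. Subtracting \eqref{v}, we find
\[
\cD z^i=(\pa_ib^i)^\top z^i+O(1/N),\qquad z^i(T)=O(1/N).
\]
Lemma \ref{lem:max} gives $z^i=O(1/N)$.
\end{proof}

Substitute $v^j=\pa_ju^j+O(1/N)$ in \eqref{u}, and use \eqref{P2} and $\sum_j|\pa_ju^1|\le C$. We obtain the Nash system up to a uniformly small error:
\begin{equation}\label{nash}
-\pa_tu^1-\cA u^1+H(x_1,m_\bx,\pa_1u^1)+\sum_{j\ge2}\pa_ju^1\cdot\pa_pH(x_j,m_\bx,\pa_ju^j)=O(1/N).
\end{equation}

\section{The global well-posedness}\label{sec:global}

We first record two identities for the forward-backward systems. Suppose that $V$ is a classical solution such that
\begin{equation}\label{regV}
\begin{gathered}
\pa_xV,\ \pa_\mu V,\ \pa_{xx}V,\ \pa_{x\mu}V,\ \pa_{y\mu}V,\ \pa_{\mu\mu}V\ \text{ are bounded, and are}\\
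\text{Lipschitz in the space variables and in $\mu$ for $W_1$, uniformly in $t$.}
\end{gathered}
\end{equation}
Put $U=\pa_xV$ and $a(t,x,\mu)=-\pa_pH(x,\mu,U(t,x,\mu))$. In the setting of \eqref{ito}, the master equation gives
\begin{equation}\label{identity}
V(t,X,\rho)\sim\Big(H(X,\rho,U)+U\cdot\alpha+\tE\big[\pa_\mu V(\tilde X')\cdot\big(\tilde\alpha'-a(t,\tilde X',\rho)\big)\big],\ U\Big).
\end{equation}
The function $a$ is bounded and Lipschitz in $(x,\mu)$. By Picard iteration, the equation
\begin{equation}\label{decoupled}
dX=a(t,X,\rho)\,dt+dB+\beta\,dB^0
\end{equation}
has a unique solution $X^\xi$ that starts from $\xi$ and satisfies $\rho_t=\cL_{X^\xi_t|\cF^0_t}$. For this $\rho$, let $X^{\xi,y}$ be the solution that starts from $y$. The second identity is the linearization of \eqref{identity} along these processes.

\begin{lem}\label{lem:lin}
Let $X$ have a bounded drift $\alpha$. Let $(\zeta,\zeta^1,\zeta^2)$ be any absolutely continuous processes with deterministic initial values and derivatives in $\mathbb H^2$. Define $\Lambda$ by \eqref{Lambda}, and let $\delta F=\pa_xF\,\zeta+\Lambda F$, evaluated at $(t,X,\rho)$ and $p=U(t,X,\rho)$. Put
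\[
r^1=\dot\zeta^1-\pa_xa(t,X^{\xi,y},\rho)\zeta^1,\qquad r^2=\dot\zeta^2-\pa_xa(t,X^\xi,\rho)\zeta^2-(\Lambda a)(t,X^\xi,\rho).
\]
Then
\[
\delta V\sim\Big(\delta H+(\pa_pH+\alpha)\cdot\delta U+U\cdot\dot\zeta+\tE\big[\pa_\mu V(\tilde X^{\xi,y})\cdot\tilde r^1+\pa_\mu V(\tilde X^\xi)\cdot\tilde r^2\big],\ \delta U\Big).
\]
\end{lem}

\begin{proof}
All coefficients are bounded, so by approximation we may assume that $\dot\zeta,\dot\zeta^1,\dot\zeta^2$ are bounded. Enlarge the initial $\sigma$-field of $\Omega_1$ by an independent event $E$ of probability $\e$. Let $(X',\rho')$ solve \eqref{decoupled} from $y\mathbf 1_E+\xi\mathbf 1_{E^c}$, with $\rho'_t=\cL_{X'_t|\cF_t^0}$, and let $\zeta'=\e^{-1}\mathbf 1_E\zeta^1+\zeta^2$.

Apply \eqref{identity} to the pair $X+h\zeta$, $X'+h\zeta'$, and differentiate at $h=0$. This is allowed because the difference quotients are bounded and converge pointwise. The factor $\tilde\alpha'-a$ vanishes at $h=0$, so the derivative of $\pa_\mu V$ does not appear. We obtain the asserted relation with three changes: $\rho$ is replaced by $\rho'$, the operation $\Lambda$ by $\Lambda'F=\tE[\pa_\mu F(\tilde X')\tilde\zeta']$, and the last expectation by
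\[
\tE[\pa_\mu V(\tilde X')\cdot\tilde r'],\qquad r'=\dot\zeta'-\pa_xa(t,X',\rho')\zeta'-(\Lambda'a)(t,X',\rho').
\]

On $E$ and on $E^c$, the process $X'$ agrees with the solution of \eqref{decoupled} for the flow $\rho'$ that starts from $y$ and from $\xi$, respectively. These two solutions, like $\zeta^1$ and $\zeta^2$, are defined on the original space. Integrating out $E$ therefore cancels the factor $\e^{-1}$, and all terms are bounded uniformly in $\e$. As $\e\to0$, Gr\"onwall's lemma shows that $\E W_2^2(\rho'_t,\rho_t)\to0$ and that the two solutions converge in $L^2$ to $X^{\xi,y}$ and $X^\xi$. Dominated convergence completes the proof.
\end{proof}

We can now prove the theorem.

\begin{thm}\label{thm:main}
Let $T>0$ and $\beta\ge0$, and suppose that Assumptions \ref{as:reg} and \ref{as:mon} hold.

(i) The master equation \eqref{master} has a classical solution $V$ on $[0,T]$ that satisfies \eqref{regV}.

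(ii) It is the only classical solution with bounded $\pa_xV$ and $\pa_\mu V$.

(iii) For every $t_0\in[0,T]$, each of the systems \eqref{F1}--\eqref{F3} has a unique solution with bounded $Z$, and each of \eqref{L1}--\eqref{L3} has a unique solution. The solutions depend continuously in $L^2$ on $(\xi,x,y)$, and
\[
Y^3_{t_0}=\pa_\mu V(t_0,x,\rho_{t_0},y)\cdot e_k .
\]
Here $\rho_{t_0}=\cL_\xi$ when $\xi$ is independent of $B^0$.
\end{thm}

\begin{proof}
\emph{Step 1. Existence.} Write $u_N$ for $u^1$. We regard it as a symmetric function of the $n=N-1$ points $x_2,\dots,x_N$, with Euclidean variable $x_1$. Proposition \ref{prop:higher} and \eqref{nash} give
\[
|\pa_tu_N|\le C\Big(1+|x_1|+\frac1N\sum_j|x_j|\Big),
\]
and $(u_N(t,\cdot))$ has order $3$, uniformly in $t$. By Lemma \ref{lem:compact}(i), we may pass to a subsequence that converges at every rational $t$. The bound on $\pa_tu_N$ then provides a continuous function $V$ such that $u_N(t_N,\cdot)\to V(t,\cdot)$ whenever $t_N\to t$. By \eqref{P2}, $V(T)=G$.

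Two applications of Lemma \ref{lem:compact}(iii) show that, again along any $t_N\to t$,
\begin{equation}\label{limits}
\begin{aligned}
\pa_1u_N&\to\pa_xV,&\pa_1\pa_1u_N&\to\pa_{xx}V,&n\,\pa_1\pa_2u_N&\to\pa_{x\mu}V,\\
n\,\pa_2u_N&\to\pa_\mu V,&n\,\pa_2\pa_2u_N&\to\pa_{y\mu}V,&n(n-1)\,\pa_2\pa_3u_N&\to\pa_{\mu\mu}V .
\end{aligned}
\end{equation}
These six sequences are uniformly bounded and have order $1$, so \eqref{regV} holds. Their limits are also continuous in $t$. Indeed, let $g_N\to g$ be one of them, let $t_k\to t$, and evaluate along configurations that approximate a fixed point. Choose $N_k\uparrow\infty$ with $|g_{N_k}(t_k)-g(t_k)|\le1/k$. Since $g_{N_k}(t_k)\to g(t)$, we get $g(t_k)\to g(t)$.

Now fix $x_1=x$ and let $W_1(m_\bx,\mu)\to0$. We have
\[
\cA u_N=\frac{\hat\beta^2}2\Delta_1u_N+\sum_{j\ge2}\Big(\frac{\hat\beta^2}2\Delta_ju_N+\beta^2\tr\pa_1\pa_ju_N\Big)+\frac{\beta^2}2\sum_{\substack{j,l\ge2\\ j\ne l}}\tr\pa_j\pa_lu_N .
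\]
This converges to $\cS V$ by \eqref{limits} and Lemma \ref{lem:compact}(ii). By equivariance, $\pa_ju^j(t,\bx)=\pa_1u_N(t,x_j,\bx_{-j})$. The same lemma therefore shows that the sum in \eqref{nash} converges to the integral in \eqref{master}. Integrate \eqref{nash} over $[t,T]$ and use dominated convergence. This gives \eqref{master} in integrated form, with a jointly continuous integrand. Hence $V\in\cC^{1,2,2}$, and $V$ is a classical solution.

\smallskip
\emph{Step 2. Uniqueness.} Let $V'$ be another classical solution with bounded $\pa_xV'$ and $\pa_\mu V'$. Put
\[
\bar V=V-V',\qquad\phi^i=\bar V(t,x_i,m_\bx),\qquad q^i=\pa_x\bar V(t,x_i,m_\bx).
\]
By \eqref{chain}, $\pa_j\phi^i=\mathbf 1_{\{i=j\}}q^i+O(1/N)$. Likewise, with derivatives evaluated at $(t,x_i,m_\bx)$,
\[
\cA\phi^i=\cS\bar V+\frac1N\tr\pa_{x\mu}\bar V(x_i)+\frac1{2N^2}\sum_j\tr\pa_{\mu\mu}\bar V(x_j,x_j).
\]
Measures supported in a fixed closed ball form a compact subset of $\cP_2$. So the last two terms are bounded by $C_r/N$ on the set $\{\max_j|x_j|\le r\}$. In this step, form $\cD$ with $b^j=\pa_pH(x_j,m_\bx,\pa_xV(t,x_j,m_\bx))$, and allow constants to depend on $V'$. Subtracting the two master equations gives, on that set,
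\[
|\cD\phi^i|\le C|q^i|+\frac CN\sum_j|q^j|+\frac{C_r}N .
\]
Let $\Phi=\frac1N\sum_i|\phi^i|^2$ and $\Psi=\frac1N\sum_i(1+|x_i|^4)$. By Young's inequality there is $\lambda>0$, independent of $r$ and $N$, such that on the same set
\[
\cD\Phi\ge\frac1N\sum_i\big(|\pa_i\phi^i|^2+2\phi^i\cD\phi^i\big)\ge-\lambda\Phi-\frac{C_r}N,\qquad\cD\Psi\le\lambda\Psi .
\]
For $\e>0$, the function $\Xi=e^{\lambda t}\Phi-\e e^{-2\lambda t}\Psi$ therefore satisfies
\begin{equation}\label{strict}
\cD\Xi\ge\e\lambda e^{-2\lambda T}-C_r/N\qquad\text{where }\max_j|x_j|\le r .
\end{equation}

Suppose that $\Xi$ is positive somewhere. We have $|\phi^i|\le C(1+|x_i|+\frac1N\sum_j|x_j|)$, so $\Phi\le C\Psi^{1/2}$. Also $\Phi(T)=0$. Hence $\Xi$ attains a positive maximum at a time $t<T$. At that point $\cD\Xi\le0$, and $\Psi\le C_\e$ because $\Xi>0$. The condition $\pa_j\Xi=0$ gives
\[
\e|x_j|^3\le CN|\pa_j\Phi|\le C|\phi^j|+\frac CN\sum_i|\phi^i|\le C_\e(1+|x_j|).
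\]
Thus $\max_j|x_j|\le r$ for some $r$ that depends on $\e$ but not on $N$. This contradicts \eqref{strict} when $N$ is large.

So $\Xi\le0$ for all large $N$. Repeating each point of a configuration the same number of times makes $N$ arbitrarily large and changes neither $\Phi$ nor $\Psi$. Letting $\e\to0$, we get $\bar V(t,x_i,m_\bx)=0$ for every configuration. The pairs $(x_i,m_\bx)$ are dense in $\R^d\times\cP_2$, so $\bar V=0$.

\smallskip
\emph{Step 3. The forward-backward systems.} In each of \eqref{F1}--\eqref{F3}, the $dt$-term of $Y$ is
\[
f=H(X,\rho,Z)+Z\cdot\alpha,
\]
where $\alpha$ is the drift of $X$. Take $X^\xi$, $\rho$ and $X^{\xi,y}$ from \eqref{decoupled}, and set $Y=V(t,X,\rho)$ and $Z=U(t,X,\rho)$ in each system. With $X'=X^\xi$ the expectation in \eqref{identity} vanishes, so these are solutions.

Conversely, take any solution of \eqref{F1} with bounded $Z$, and apply \eqref{identity} with $X'=X$. The $dt$-term there differs from $f$ by at most $C(|Z-U|+\tE|\tilde Z-\tilde U|)$. Lemma \ref{lem:energy}, applied to $Y-V(t,X,\rho)$, gives $Y=V$ and $Z=U$. Hence $X$ solves \eqref{decoupled}, which proves uniqueness. The same argument with $X'=X^\xi$ applies to \eqref{F2} and \eqref{F3}.

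We treat \eqref{L1}, \eqref{L2} and \eqref{L3} in this order. In Lemma \ref{lem:lin} we take for $X$ and for the triple, respectively,
\[
X^{\xi,y}\text{ and }(\zeta^1,0,0),\qquad X^\xi\text{ and }(\zeta^2,\zeta^1,\zeta^2),\qquad X^x\text{ and }(0,\zeta^1,\zeta^2).
\]
Let $(Y,Z)$ denote the backward unknowns of the system at hand. Since $\hat L=p\cdot\pa_pH-H$, once the forward equation holds, the backward equation can be written in all three cases as
\begin{equation}\label{unified}
Y\sim\big(\delta H+(\pa_pH+\alpha)\cdot Z+U\cdot\dot\zeta,\ Z\big),\qquad Y_T=\delta G .
\end{equation}
For \eqref{L1}, the residuals $r^1,r^2$ of the lemma are zero. For \eqref{L2}, the identity $Z^1=\pa_xU\,\zeta^1$ from the preceding system gives $r^1=0$, while $r^2=-\pa_{pp}H\,(Z^2-\delta U)$. For \eqref{L3}, both residuals vanish by the two preceding systems.

In each case, therefore, the $dt$-terms in \eqref{unified} and in Lemma \ref{lem:lin} differ by at most
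\[
C\big(|Z-\delta U|+\tE|\tilde Z-\widetilde{\delta U}|\big).
\]
By Lemma \ref{lem:energy}, every solution satisfies $Y=\delta V$ and $Z=\delta U$. With this choice of $Z$, the forward equations become
\[
\dot\zeta^1=\pa_xa(t,X^{\xi,y},\rho)\zeta^1,\qquad\dot\zeta^2=\pa_xa(t,X^\xi,\rho)\zeta^2+(\Lambda a)(t,X^\xi,\rho).
\]
They are linear with bounded coefficients, so they have unique solutions, and these are bounded. Conversely, for these solutions Lemma \ref{lem:lin} shows that $(\delta V,\delta U)$ satisfies \eqref{unified}. This proves existence and uniqueness.

The coefficients of the last two equations and of \eqref{decoupled} are bounded and Lipschitz. Continuous dependence therefore follows from Gr\"onwall's lemma and the formulas for $Y$ and $Z$. Finally, $Y^3=(\Lambda V)(t,X^x,\rho)$. At time $t_0$ we have $X^x=x$, $X^{\xi,y}=y$, $\zeta^1=e_k$ and $\zeta^2=0$, which gives the representation formula.
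\end{proof}

\end{document}
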